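\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lat}{\mathcal{L}^{\star}}
\newcommand{\Agg}{\mathsf{Agg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}

\title{Federated Learning over Arbitrary Hierarchical Channels:\\ The Minimum Training Latency via an Equivalence with Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning (HFL) is limited by the time that clients spend on the uplink. Submodel partitioning, over-the-air computation (AirComp) and beamforming all shorten a training round. However, the latency of a round does not tell us how quickly training can be completed. In this paper, we characterize the minimum latency of smooth non-convex training over an \emph{arbitrary} memoryless hierarchical uplink, for large models and a free downlink. Let $\tau(\alpha)$ be the time per coordinate that the network needs to average unit vectors with error $\alpha$. We prove that the optimal time per parameter to reach an $\epsilon$-stationary point is
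\[
\frac{L\Delta}{\epsilon^2}\,\sup_{\alpha\ge \epsilon/\delta}\alpha\,\tau(\alpha),
\]
up to logarithmic factors in the value and in the cutoff. Here $L$, $\Delta$ and $\delta$ measure smoothness, initial suboptimality and data heterogeneity. The lower bound loses only absolute constants. It holds for every randomized algorithm, with any interactive analog or digital code and any subexponential number of local oracle calls. We then evaluate the formula for Gaussian cellular networks with arbitrary channel gains. For $N$ identical cells of $n_0$ clients and high target accuracy, splitting the upload across cells gains a factor $\sqrt N$ rather than $N$, and AirComp gains a factor $\sqrt{n_0}$ over orthogonal access rather than $n_0$. Under i.i.d. fading, $M$ receive antennas give a further factor $\min\{M,\sqrt{n_0}\}$, which no scheme with a single receive beamformer can obtain. These factors are tight up to logarithms.
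\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model on data that remain on users' devices \cite{mcmahan}. In cellular deployments the devices are grouped into cells, each served by an edge server that reports to a cloud server. This architecture is known as hierarchical FL (HFL) \cite{liu}. When the model is large, uploading from the devices can dominate the training time.

Fang, Han and Brinton \cite{hist} address this bottleneck with hierarchical independent submodel training (\texttt{HIST}). Each of the $N$ cells trains and uploads one part of the model. The clients in a cell may superpose their signals by over-the-air computation (AirComp), and the edge server selects a beamformer to reduce the resulting distortion. Their work minimizes the latency of one round subject to a constraint derived from a convergence bound. That bound contains non-vanishing terms, and there is no converse against which to measure the design. The underlying question therefore remains: \emph{given the network, what is the least time in which any method can train the model?}

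Two obstacles stand in the way of an answer. First, a learning algorithm need not send gradients at all. It may take many local steps, code across rounds and exploit feedback. Second, a wireless channel combines the signals of its users, so arguments that count the bits or coordinates sent by each client do not describe its capabilities.

In this paper, we overcome both obstacles by a reduction that never inspects the channel. We show that any training method contains a fast protocol for \emph{averaging} vectors at each accuracy in a wide range. Conversely, averaging protocols of different accuracies, invoked at different frequencies, yield a training method of nearly the same speed. Training latency minimization is thus equivalent to a physical-layer problem in which no loss function appears. We then solve that problem, up to logarithmic factors, for the types of networks considered in \cite{hist}.

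\subsection{Main Contributions}
\begin{itemize}
\item We prove a lower bound on training latency for every memoryless hierarchical uplink (Theorem~\ref{thm:lower}). It places no zero-respecting, linear-span or compressor restriction on the algorithm.
\item We give an algorithm, accuracy-ladder training (\texttt{ALT}), that nearly attains this bound on every such network (Theorem~\ref{thm:upper}). The two bounds match up to a constant when $\alpha\tau(\alpha)$ decays polynomially away from a peak (Corollary~\ref{cor:main}).
\item We obtain closed forms for the optimal latency of orthogonal multiple access (OMA) and AirComp networks, with arbitrary cell sizes and channel gains (Theorems~\ref{thm:oma} and~\ref{thm:air}). AirComp replaces a sum over the clients of each cell by a maximum.
\item We determine the benefit of multiple receive antennas under i.i.d. fading (Theorem~\ref{thm:mimo}). Single-antenna clients can obtain a multiplexing gain that is lost when the server forms one beam.
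\end{itemize}

\subsection{Related Works}\label{sec:related}

\textbf{Hierarchical FL and submodel training:} Independent subnetwork training was introduced in \cite{yuan}, and its bias on quadratic losses was characterized in \cite{shulgin}. \texttt{HIST} \cite{hist} combines it with HFL \cite{liu}. These works analyze particular algorithms, whereas we ask for the optimum over all algorithms.

\textbf{AirComp-assisted FL:} Computation over multiple-access channels was developed in \cite{nazer} and applied to FL in \cite{zhu,yang,amiri}, among others. The authors of \cite{zhu} use truncated channel inversion and find a per-round gain over OMA that is nearly linear in the number of clients. Spatial multiplexing with multi-antenna devices is studied in \cite{mimo}. The closest converse for noisy channels that we know is \cite{jha}, which treats convex optimization when gradient estimates are encoded and sent over a Gaussian link.

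\textbf{Lower bounds for distributed optimization:} Unconditional bounds on the number of bits appear in \cite{tsitsiklis,korhonen}. Their quadratic instances encode a single averaging problem, as does the reduction in \cite{kim}, so these bounds do not grow with the iteration complexity. Non-convex lower bounds that do grow with it are known for prescribed compressors or restricted algorithm classes \cite{huang,tyurin,tyurin2}. For oracle calls rather than communication, \cite{peng} proves a tight finite-sum bound by hiding each step of a chain in the average of weakly biased components. Our instance uses a related form of hiding, but it must accommodate an arbitrary averaging problem at every step.

\section{Accuracy-Ladder Training}\label{sec:algo}

In this section, we specify the network, define the averaging problem and describe the algorithm. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. Vector norms are Euclidean unless indicated otherwise, and all maps are measurable.

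\subsection{System Model and Formulation}

There is one cloud server and there are $N\ge2$ cells. Cell $j$ contains an edge server and a set $\cC_j$ of $n_j$ clients, and $n=\sum_j n_j$. As in \cite{hist}, the global loss is
\begin{equation}
f(x)=\sum_i w_iF_i(x),\qquad x\in\R^d,\qquad w_i=\frac1{Nn_j}\quad(i\in\cC_j).
\end{equation}
We write $w(\cA)=\sum_{i\in\cA}w_i$ and $w_{\min}=\min_iw_i$.

\emph{Channel:} Time is slotted. In each slot every node chooses an input from its own alphabet. The cloud observes an output drawn from a kernel $W(\cdot\mid\text{all inputs})$. The nodes of cell $j$ observe local outputs drawn from a kernel $W_j(\cdot\mid\text{inputs of cell }j)$. The kernels may also depend on a state that is i.i.d. across slots and is revealed to all nodes just before they choose their inputs. Given the inputs and the state, the $N+1$ draws are independent of each other and of the past. The alphabets and kernels are arbitrary, but they do not depend on $d$.

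\emph{Free resources:} All nodes share unlimited randomness, which includes their private coins. The cloud can broadcast for free, as in the latency model of \cite{hist}. Nodes may also post a total of $o(d)$ bits on a free public control channel.

\emph{Computation:} Between slots the nodes compute and post control bits, in some sequential order. Client $i$ accesses $F_i$ through a \emph{local oracle}. This is any oracle that returns $\nabla F_i(x)$, and possibly more, and that answers identically for two functions that agree near $x$. For example, it may return the value and all existing derivatives. Each client may make $2^{o(d)}$ queries, at points of its choice. All other computation is free. The limits on queries and control bits are enforced by counters, so they hold whatever the oracle returns.

The cloud decides when to stop and produces the output. A \emph{scheme} is a sequence of such protocols, one for each sufficiently large dimension $d$. If $S_d$ is its worst-case expected number of slots, its \emph{latency per parameter} is $\limsup_{d\to\infty}S_d/d$.

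\begin{remark}
With an ideal backhaul, the output of $W$ is the collection of signals received by the edge servers, possibly including inter-cell interference. With a limited backhaul, $W_j$ describes the access link and $W$ describes the backhaul. Power limits per slot and scheduling decisions are part of the alphabets. A star network is obtained by making each client a cell.
\end{remark}

\subsection{Preliminaries of Model Aggregation}

In the \emph{averaging problem}, client $i$ is given $a_i\in\R^d$ with $\|a_i\|\le1$. A scheme has accuracy $\alpha$ if, for all inputs, its output satisfies
\[
\E\Big\|\hat\mu-\sum_iw_ia_i\Big\|^2\le\alpha^2 .
\]
We may assume $\|\hat\mu\|\le1$, since projection onto the unit ball does not increase the error. Let $\tau(\alpha)\in[0,\infty]$ be the infimum of the latency per parameter over schemes of accuracy $\alpha$. Define
\begin{equation}\label{eq:psi}
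\Psi(\zeta)=\sup_{1/\zeta\le\alpha\le1}\alpha\,\tau(\alpha),
\end{equation}
with $\Psi(\zeta)=0$ for $\zeta<1$. Both $\tau$ and $\Psi$ are properties of the network alone.

\subsection{Algorithm Description}

Let $\epsilon$ be the target gradient norm, and let $L,\Delta,\delta$ be the constants of Section~\ref{sec:assump}. Put
\[
\kappa=\frac{L\Delta}{\epsilon^2},\qquad \zeta=\frac{\delta}{\epsilon},\qquad J=\lceil\log_2\zeta\rceil .
\]
Choose $\eta_0,\dots,\eta_J>0$ with $\sum_\ell\eta_\ell\le1$, and set $\alpha_\ell=2^{-\ell}\eta_\ell/48$. The \emph{level} of round $t\ge1$ is the largest $\ell\le J$ such that $2^\ell$ divides $t$.

For client vectors $v_i$ of arbitrary length, the operation $\Agg_\alpha(v_i)$ works as follows. The clients use the control channel to determine $R$, which is $\max_i\|v_i\|$ rounded up to a positive multiple of $\epsilon$. The network averages the vectors $v_i/R$ with accuracy $\alpha$, and the cloud multiplies the result by $R$. The expected error is at most $\alpha R$.

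Algorithm~\ref{alg:alt} maintains an estimate $g_t$ of $\nabla f(x_t)$. Gradient changes over short intervals are averaged often and coarsely. Changes over long intervals are averaged rarely and accurately.

\begin{algorithm}[t]
\caption{Accuracy-Ladder Training (\texttt{ALT})}\label{alg:alt}
\begin{algorithmic}[1]
\STATE Set $x_0=0$, $g_0=0$, $\gamma=\epsilon/(6L)$ and $T=\lceil72\kappa\rceil$.
\STATE Repeat $\lceil\kappa/\zeta\rceil+1$ times: $g_0\leftarrow g_0+\Agg_{\alpha_J}(\nabla F_i(0)-g_0)$.
\FOR{$t=1,\dots,T$}
\STATE The cloud broadcasts $x_t=x_{t-1}-\gamma g_{t-1}/\|g_{t-1}\|$, with $x_t=x_{t-1}$ if $g_{t-1}=0$.
\STATE Let $\ell$ be the level of $t$, and let $t'=t-2^\ell$.
\STATE Client $i$ forms $v_i=\nabla F_i(x_t)-\nabla F_i(x_{t'})$ if $\ell<J$, and $v_i=\nabla F_i(x_t)-g_{t'}$ if $\ell=J$.
\STATE The cloud computes and broadcasts $g_t=g_{t'}+\Agg_{\alpha_\ell}(v_i)$.
\ENDFOR
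\STATE Output a uniformly random member of $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\section{Latency Analysis for Arbitrary Networks}\label{sec:theory}

\subsection{Assumptions}\label{sec:assump}

\begin{assumption}\label{as:gap}
The global loss satisfies $f(0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:het}
For all $i$ and $x$, $\|\nabla F_i(x)-\nabla f(x)\|\le\delta$.
\end{assumption}

A \emph{training scheme} must output $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$, with probability at least $2/3$, on every instance satisfying these assumptions. We denote by $\Lat$ the infimum of the latency per parameter over all training schemes. We assume throughout that $2\le\zeta\le\kappa$, which holds for all sufficiently small $\epsilon$ when $L,\Delta,\delta>0$.

\subsection{Analytical Results}

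Our main result is the following converse.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every network,
\[
\Lat\ge c\,\kappa\,\Psi(c\zeta).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}\label{thm:upper}
For every network, \texttt{ALT} is a training scheme whenever the averaging schemes it calls exist. Consequently,
\begin{equation}\label{eq:upper}
\Lat\le C\kappa\sum_{\ell=0}^J2^{-\ell}\,\tau(\alpha_\ell).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{corollary}\label{cor:main}
For every network,
\begin{equation}\label{eq:main}
c\,\kappa\,\Psi(c\zeta)\ \le\ \Lat\ \le\ C\kappa\,\log^2\!\zeta\;\Psi(C\zeta\log\zeta).
\end{equation}
Suppose in addition that there are $\alpha_*\in(0,1]$ and $K,p>0$ such that
\[
\alpha\tau(\alpha)\le K\alpha_*\tau(\alpha_*)\min\{\alpha/\alpha_*,\alpha_*/\alpha\}^p\quad\text{for all }\alpha\in(0,1].
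\]
Then $\Lat=\Theta(\kappa\,\alpha_*\tau(\alpha_*))$ for $\zeta\ge C/\alpha_*$, with constants depending only on $K$ and $p$.
\end{corollary}
\begin{proof}
The $\ell$-th summand in \eqref{eq:upper} equals $48\eta_\ell^{-1}\alpha_\ell\tau(\alpha_\ell)$. Taking $\eta_\ell=1/(J+1)$ gives \eqref{eq:main}. For the second claim, let $\ell_*=\lceil\log_2(1/\alpha_*)\rceil$ and $\eta_\ell=\frac14(1+|\ell-\ell_*|)^{-2}$. The summand is then $O_{K,p}(\eta_\ell^{-1-p}2^{-p|\ell-\ell_*|})\,\alpha_*\tau(\alpha_*)$, which is summable over $\ell$.
\end{proof}

\subsection{Implications of Theorems \ref{thm:lower} and \ref{thm:upper}}

\emph{Separation of learning and communication:} \texttt{ALT} uses the network only through an averaging routine. Up to the slack in \eqref{eq:main}, no joint design of the optimizer and the channel code improves on this modular architecture in the worst case. The same holds for local steps, intra-cell aggregation rounds and submodel partitioning, all of which the model allows.

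\emph{The design criterion:} Physical-layer designs commonly minimize the aggregation error for one fixed transmission time. Corollary~\ref{cor:main} identifies a different quantity. It is the area of the largest rectangle under the curve of averaging time against error.

\emph{The effect of heterogeneity:} The parameter $\delta$ enters mainly through the range of accuracies in \eqref{eq:psi}. More heterogeneous data force the network to average well at finer accuracies.

\subsection{Comparison with the Analysis of Existing Works}

The hard instance is a chain with hidden stages, in the tradition of \cite{carmon,woodworth}. Its gates resemble the smooth progress indicators of \cite{arjevani}. Embedding an input at a random position is the usual direct-sum device of communication complexity, used for mean estimation in \cite{garg}. Two features of our construction make these ideas work on an arbitrary channel. All stages reuse one block of $d/2$ coordinates, so each stage costs a full high-dimensional averaging. Also, the data of a stage and the test of its answer lie on opposite sides of the cloud, so the cloud learns a list containing the answer.

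The algorithm combines the normalized recursive estimator of \cite{spider} with nested reference points as in \cite{snvrg,arora}. Sending compressed gradient differences is also the basis of MARINA \cite{marina}. What is new here is that this architecture is nearly optimal on every network in the model.

\section{Optimal Latency of OMA-Based Networks}\label{sec:oma}

We now consider real Gaussian channels with non-interfering cells and an ideal backhaul. A slot consists of $B\ge\max_jn_j$ subchannels. Client $i$ sends $X_i\in\R^B$ with $\|X_i\|^2\le B$ and has signal-to-noise ratio (SNR) $P_i>0$. From here on, $\Lat$ and $\tau$ are measured in channel uses, with $B$ uses per slot.

Under OMA, the cloud assigns each subchannel of each cell to one client, adaptively in every slot. If subchannel $r$ is assigned to client $i$, the edge server receives $\sqrt{P_i}X_{i,r}$ plus standard Gaussian noise. Let
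\[
b_i=n_j+\frac1{P_i}\quad(i\in\cC_j),\qquad \ell_0=\ln\big(3+n^2\max_iP_i\big).
\]
Up to logarithms, $b_i$ is the time that client $i$ needs to upload one number when the cell's bandwidth is split equally. We write $\Lat\approx\kappa\Gamma$ to mean
\begin{equation}\label{eq:approx}
\frac{c\,\kappa\,\Gamma}{\ell_0\sqrt{\log\zeta}}\le\Lat\le C\kappa\,\Gamma\log^3\zeta
\qquad\text{whenever}\quad \frac{C}{w_{\min}}\le\zeta\le\kappa .
\end{equation}

\begin{theorem}\label{thm:oma}
Under OMA, $\Lat\approx\kappa\,\Gamma_{\rm oma}$, where
\[
\Gamma_{\rm oma}^2=\sum_{j=1}^N\sum_{i\in\cC_j}(w_ib_i)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:wireless}.\end{proof}

\section{Optimal Latency of AirComp-Assisted Networks}\label{sec:air}

\subsection{Single-Antenna Edge Servers}

Now all clients of a cell may transmit simultaneously. Edge server $j$ receives
\[
Y_j=\sum_{i\in\cC_j}\sqrt{P_i}X_i+Z_j,\qquad Z_j\sim\mathcal N(0,I_B).
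\]
Any analog or digital code is allowed.

\begin{theorem}\label{thm:air}
On this network, $\Lat\approx\kappa\,\Gamma_{\rm air}$, where
\[
\Gamma_{\rm air}^2=\sum_{j=1}^N\max_{i\in\cC_j}(w_ib_i)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:wireless}.\end{proof}

For cells of $n_0$ clients with a common SNR $P$, these formulas become
\[
\Gamma_{\rm air}=\frac1{\sqrt N}\Big(1+\frac1{n_0P}\Big),\qquad \Gamma_{\rm oma}=\sqrt{n_0}\;\Gamma_{\rm air}.
\]
The following observations hold in the range of \eqref{eq:approx}, up to logarithms.

\emph{The impact of $N$:} For $P\ge1$, full-model gradient descent with AirComp takes $d\kappa$ channel uses, and the optimum is $d\kappa/\sqrt N$. A method in which every cell uploads $d/N$ coordinates per round, such as \texttt{HIST} with equal masks, therefore needs at least $\sqrt N\kappa$ upload rounds in the worst case.

\emph{The benefit of AirComp:} When both systems are used optimally, superposition gains a factor $\sqrt{n_0}$ at every SNR.

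\emph{The effect of weak clients:} The channel of a client in cell $j$ has no polynomial effect on the optimal latency until its SNR falls below $1/n_j$.

\subsection{Multi-Antenna Edge Servers}

Let every cell have $n_0$ single-antenna clients and an edge server with $M$ antennas. A slot is now one channel use, with $|X_i|\le1$ and
\[
Y_j=\sqrt P\sum_{i\in\cC_j}h_iX_i+Z_j\in\R^M,\qquad h_i,\,Z_j\sim\mathcal N(0,I_M).
\]
The vectors $h_i$ are independent across clients and uses, and they form the state revealed before each use. In \eqref{eq:approx} we now take $\ell_0=\ln(3+n^2MP)$.

\begin{theorem}\label{thm:mimo}
If $P\ge1$, then
\[
\Lat\approx\frac{\kappa}{\sqrt N}\Big(\frac1M+\frac1{\sqrt{n_0}}\Big).
\]
Suppose instead that each edge server keeps only one linear combination of its antenna signals per use, chosen as any function of the state and the public history. Then the lower bound in \eqref{eq:approx} holds with $\Gamma=1/\sqrt N$.
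\end{theorem}
\begin{proof}See Appendix~\ref{app:mimo}.\end{proof}

Thus even a perfectly optimized single beamformer loses a factor $\min\{M,\sqrt{n_0}\}$, up to logarithms. To recover this factor, each client projects a block of $M$ coordinates onto its own channel vector and transmits the sign, scaled by the norm of the block. One received vector is then proportional to an unbiased estimate of all $M$ sums.

\section{Conclusion and Future Work}

We showed that the minimum latency of non-convex federated training is determined, up to logarithmic slack, by how fast the network can average vectors. Evaluating this quantity gave the optimal dependence on the number of cells, the cell sizes, the channel gains and the number of antennas.

The results are worst-case statements in the limit of large models, and they charge only for the uplink. The lower bound covers methods with stochastic gradients or limited storage, but \texttt{ALT} uses exact gradients of the full model. Natural next steps are to charge for computation and for the downlink, and to close the logarithmic gap in \eqref{eq:main}.

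\appendix

\subsection{Proof of Theorems \ref{thm:lower}--\ref{thm:mimo}}

We first construct the hard instance and state four lemmas. The lemmas are proved in Appendix~\ref{app:lemmas}.

Split the cells into two sides, with $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ cells. Let $\cA$ be the set of clients on either one of the sides, and let $\cA'$ be the set on the other. Both have weight at least $1/3$. For $\beta\in(0,1]$, a \emph{$\beta$-input} is a tuple $(a_i)_{i\in\cA}$ of vectors in the unit ball of $\R^m$ with $\|\sum_{i\in\cA}w_ia_i\|\le\beta$.

Fix smooth radial functions with the following properties. Their profiles are constant near $0$ and do not depend on the dimension.
\begin{itemize}
\item $\rho:\R^k\to[0,1]$ equals $0$ for $\|y\|\le1$ and $1$ for $\|y\|\ge2$.
\item $\psi:\R^k\to[0,\infty)$ is radially non-increasing and vanishes for $\|y\|\ge3$. Its radial slope is at most $-1$ for $1\le\|y\|\le2$.
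\item $\phi:\R^k\to[0,\infty)$ is radially non-increasing and compactly supported. Its radial slope is at most $-1$ for $2\le\|y\|\le30$.
\item $\omega:\R^m\to[0,1]$ equals $1$ for $\|z\|\le1/20$ and $0$ for $\|z\|\ge1/10$.
\end{itemize}
Fix also a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/2,\infty)$. Let $\sigma(z)=\sigma_0(\|z\|)z/\|z\|$, where $\sigma_0$ is smooth, $\sigma_0(r)=r$ on $[0,2]$, $0\le\sigma_0'\le1$, and $\sigma_0$ is constant on $[3,\infty)$. Then $\sigma(z)=z$ for $\|z\|\le2$, and the Jacobian $D\sigma$ has operator norm at most $1$. All these maps and their first two derivatives are bounded by absolute constants in operator norm.

Let $\mathbb B$ be the ball of radius $8$ about the origin of $\R^k$. For each \emph{stage} $t=1,\dots,Q$, take a point $\theta_t\in\mathbb B$ and a $\beta$-input $(a_{i,t})_{i\in\cA}$. Put $u_t=\beta^{-1}\sum_{i\in\cA}w_ia_{i,t}$, so that $\|u_t\|\le1$. The variables are $z\in\R^m$ and $y_1,\dots,y_Q\in\R^k$. Define
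\[
\rho_t=\rho(y_t-\theta_t),\qquad G_t=\chi\Big(\sum_{s<t}\rho_s^2\Big)\rho_t^2,\qquad
V_{i,t}=\begin{cases}\Lambda_1\beta^{-1}\langle a_{i,t},\sigma(z)\rangle,&i\in\cA,\\[2pt]
\omega(z-u_t)\,\phi(y_t-\theta_t)/w(\cA'),&i\in\cA',\end{cases}
\]
and
\begin{equation}\label{eq:H}
H_i=\frac{\Lambda_1}2\|z\|^2+\sum_{t=1}^Q\Big[\frac12\operatorname{dist}(y_t,\mathbb B)^2-\Lambda_2\psi(y_t-\theta_t)\Big]-\sum_{t=1}^QG_tV_{i,t},\qquad H=\sum_iw_iH_i .
\end{equation}
The gate $G_t$ selects the first unfinished stage. In that stage, the clients in $\cA$ jointly pull $z$ toward $u_t$. Once $z$ is close to $u_t$, the clients in $\cA'$ pull $y_t$ toward $\theta_t$, which finishes the stage.

\begin{lemma}\label{lem:instance}
There are absolute constants $\Lambda_1,\Lambda_2,C_0\ge1$ such that:
\begin{enumerate}
\item[(a)] each $\nabla H_i$ is $(C_0/\beta)$-Lipschitz, $\|\nabla H_i-\nabla H\|\le C_0/\beta$ everywhere, and $H(0)-\inf H\le C_0Q$;
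\item[(b)] at every point with $\|\nabla H\|<1$, we have $\|y_t-\theta_t\|<1$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:list}
Fix a training scheme and $\beta\in[4C_0^2/\zeta,1]$. In dimension $2m$, let $S$ be its worst-case expected number of slots, and let $q-1$ bound its total number of queries. For all large $m$ and every finite set of $\beta$-inputs, there is a protocol with the following properties. It uses at most $CS/(\kappa\beta)$ slots and no more control bits than the training scheme. The cloud outputs a list of at most $q$ vectors. For every input in the set, with probability at least $1/5$, some vector in the list is within $\beta/10$ of $\sum_{i\in\cA}w_ia_i$.
\end{lemma}

The last two lemmas bound $\tau$ on the networks of Sections~\ref{sec:oma} and~\ref{sec:air}.

\begin{lemma}\label{lem:ach}
Partition the clients into units $U$, such that all clients of $U$ have the same weight $w_U$. Let each client hold a sufficiently long list of numbers in $[-1,1]$. Suppose that for every $s>0$ and every integer $\lambda\ge\log_2(2n)$, the units can operate concurrently and independently, with $s$ channel uses per list entry, so that the cloud's estimate of each entrywise sum over $U$ either
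\begin{enumerate}
\item[(i)] is unbiased with variance at most $C\lambda^2b_U^2/s^2$, or
\item[(ii)] has root-mean-square error at most $C|U|2^{-\lambda}$.
\end{enumerate}
Then $\alpha\tau(\alpha)\le C\log(2n/\alpha)\big(\sum_Uw_U^2b_U^2\big)^{1/2}$ for all $\alpha\in(0,1]$.
\end{lemma}

Call a family of disjoint client groups $G$ \emph{separated} if the following holds whenever the channel inputs of all other clients are public. The outputs of a slot can be generated from public information, fresh randomness and signals $Y^G$, one for each group. These signals are conditionally independent given the inputs and the state. The law of $Y^G$ depends only on the inputs of $G$ and on public information, which includes the state.

\begin{lemma}\label{lem:conv}
Consider a separated family on a network with ideal backhaul. Suppose that, under any input law, $Y^G$ carries at most $\ell_0/(2b_G)$ nats per channel use about the inputs of $G$, averaged over the state. It suffices that this holds on average within classes of groups that share the same $w(G)$ and $b_G$. Then
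\[
\Psi(2/w_{\min})\ge\frac{\big(\sum_Gw(G)^2b_G^2\big)^{1/2}}{4\ell_0\sqrt{1+2\ln(1/w_{\min})}} .
\]
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Fix a training scheme of finite latency per parameter, and let $192C_0^2/\zeta\le\alpha\le1$. We build an averaging scheme of accuracy $\alpha$ in dimension $m$. Let $S$ and $q=2^{o(m)}$ be as in Lemma~\ref{lem:list}. It suffices to estimate $\mu=\sum_{i\in\cA}w_ia_i$ with root-mean-square error $\alpha/2$. We then exchange the roles of the two sides and add the two estimates.

We pass through the scales $r=1,\frac12,\frac14,\dots$ as long as $r>\alpha/8$. At the start of scale $r$ we maintain a public estimate with $\|\hat\mu-\mu\|\le r$, beginning with $\hat\mu=0$. A \emph{trial} at scale $r$ uses fresh randomness and has two steps.

\emph{Generating candidates.} Since $\|\hat\mu\|\le2$ and $w(\cA)\ge1/3$, the vectors $(a_i-\hat\mu/w(\cA))/7$ lie in the unit ball. Their weighted sum is $(\mu-\hat\mu)/7$. Each client in $\cA$ rounds its vector to the nearest point of a fixed finite $(r/700)$-net of the unit ball. The rounded vectors form a $\beta$-input with $\beta=r/6\ge4C_0^2/\zeta$. Apply Lemma~\ref{lem:list}, and turn each listed vector $v$ into the candidate $\hat\mu+7v$. With probability at least $1/5$, some candidate is within $7r/60+r/100\le r/7$ of $\mu$.

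\emph{Testing candidates.} Draw a shared $k'\times m$ matrix $\Pi$ with i.i.d. $\mathcal N(0,1/k')$ entries, where $k'=\lceil C(\log q+\sqrt m)\rceil=o(m)$. For a fixed vector, $\Pi$ preserves the norm within a factor $1\pm0.1$ except with probability $2e^{-ck'}$. Hence, with probability $1-o(1)$, this holds for all the $a_i$ and for the differences between $\mu$ and all candidates. Otherwise we call the trial \emph{faulty}.

Each client in $\cA$ posts the point nearest to $\Pi a_i$ in an $(r/100)$-net of the ball of radius $2$ in $\R^{k'}$. This takes $O(k'\log(2/r))=o(m)$ control bits. In a non-faulty trial, the weighted sum $\xi$ of the posted points is within $r/100$ of $\Pi\mu$. The cloud accepts a candidate $v'$ if $\|\Pi v'-\xi\|\le r/4$. Thus, in a non-faulty trial, every candidate within $r/7$ of $\mu$ is accepted, and every accepted candidate is within $r/2$ of $\mu$.

Once a candidate is accepted, it becomes $\hat\mu$ and the next scale begins. If $K$ trials at one scale all fail, the protocol aborts. In either case the final estimate is projected onto the unit ball. The number $K$ will depend only on $\alpha$.

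The total number of trials is bounded independently of $m$. So the protocol uses $o(m)$ control bits, and with probability $1-o(1)$ no trial is faulty. Until a faulty trial occurs, each trial ends its scale with conditional probability at least $1/6$, for large $m$. Therefore each scale has at most $6+o(1)$ trials in expectation, and it aborts with probability at most $(5/6)^K+o(1)$. The error is at most $\alpha/8$ if there is no fault or abort, and at most $2$ always. For large $K$ and then large $m$, the mean squared error is at most $\alpha^2/4$.

The expected number of slots is at most
\[
\sum_{r>\alpha/8}\frac{CS}{\kappa r}\le\frac{CS}{\kappa\alpha}.
\]
Divide by $m$, let $m\to\infty$, and take the infimum over training schemes. This gives $\alpha\tau(\alpha)\le C\Lat/\kappa$ for all $\alpha\in[192C_0^2/\zeta,1]$, which proves the theorem. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

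Let $e_t=g_t-\nabla f(x_t)$. In a round of level $J$, Assumptions~\ref{as:smooth} and~\ref{as:het} give
\[
R\le\delta+L\gamma2^J+\|e_{t'}\|+\epsilon\le3\cdot2^J\epsilon+\|e_{t'}\|.
\]
The error $e_t$ is exactly the error of the averaging call. Hence
\begin{equation}\label{eq:refresh}
\E\|e_t\|\le4\alpha_J\max\{2^J\epsilon,\E\|e_{t'}\|\}=\frac{\eta_J}{12}\max\{\epsilon,\,2^{-J}\E\|e_{t'}\|\}.
\end{equation}
The same recursion holds for the repetitions in line 2. Their initial error is $\|\nabla f(0)\|\le\sqrt{2L\Delta}\le\kappa\epsilon\le(\kappa/\zeta)2^J\epsilon$. After $\lceil\kappa/\zeta\rceil$ repetitions the expected error is at most $2^J\epsilon$, and one more reduces it to at most $\eta_J\epsilon/12$. By \eqref{eq:refresh}, this bound persists at all multiples of $2^J$.

In a round of level $\ell<J$, we have $R\le L\gamma2^\ell+\epsilon\le2^{\ell+1}\epsilon$. Here $e_t$ equals $e_{t'}$ plus the error of the call, so $\E\|e_t\|\le\E\|e_{t'}\|+\eta_\ell\epsilon/12$. The levels strictly increase along $t,t',t'',\dots$ until a multiple of $2^J$ is reached. Therefore $\E\|e_t\|\le\sum_\ell\eta_\ell\epsilon/12\le\epsilon/12$ for every $t$.

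For $g_t\neq0$ we have $\langle\nabla f(x_t),g_t\rangle/\|g_t\|\ge\|\nabla f(x_t)\|-2\|e_t\|$. Smoothness then gives
\[
f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\|e_t\|+L\gamma^2/2,
\]
and this also holds when $g_t=0$. Summing over $t$,
\[
\frac1T\sum_{t<T}\E\|\nabla f(x_t)\|\le\frac{\Delta}{\gamma T}+\frac\epsilon6+\frac{\epsilon}{12}\le\frac\epsilon3 .
\]
By Markov's inequality, the output is $\epsilon$-stationary with probability at least $2/3$.

Since $2^J\le2\kappa$, accuracy $\alpha_\ell$ is used at most $C\kappa2^{-\ell}$ times, including line 2. Choosing averaging schemes whose latencies approach $\tau(\alpha_\ell)$ gives \eqref{eq:upper}. Finally, the output of a call has norm at most $R$, so every ratio $R/\epsilon$ is bounded independently of $d$. The numbers of calls and queries are also independent of $d$. Thus the limits on control bits and queries are respected. \hfill$\square$

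\subsubsection{Proof of Theorems \ref{thm:oma} and \ref{thm:air}}\label{app:wireless}

By \eqref{eq:main} and $n\le1/w_{\min}\le\zeta$, it suffices to verify the hypotheses of Lemmas~\ref{lem:ach} and~\ref{lem:conv} with the appropriate values of $b$.

\emph{Achievability with AirComp.} Take the cells as units. Consider a cell with $k$ clients and smallest SNR $p$, and put $b=k+1/p$. The clients attenuate their signals so that all have gain $\sqrt p$. One channel use then delivers a sum of numbers in $[-1,1]$ with Gaussian noise of variance $1/p$. Let $s_*=C_1\lambda^2(1+1/p)$ for a large absolute constant $C_1$.
\begin{itemize}
\item If $s<1$, send a uniformly random subset of the entries, chosen independently for each cell, with inclusion probability between $s/2$ and $s$. Divide the received values by this probability and estimate the other entries by $0$. The estimate is unbiased, with variance at most $2(k^2+1/p)/s\le2b^2/s^2$.
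\item If $1\le s<s_*$, repeat each entry $\lfloor s\rfloor$ times. The estimate is unbiased, with variance at most $2/(ps)\le2s_*/(ps^2)\le2C_1\lambda^2b^2/s^2$.
\item If $s\ge s_*$, each client approximates each entry to within $2^{-\lambda}$ by $\sum_{r=1}^\lambda\varepsilon_r2^{-r}$ with $\varepsilon_r=\pm1$. Each digit is repeated $\lceil C_1\lambda/p\rceil$ times, and the server rounds the average to an integer. The noise before rounding has variance at most $1/(C_1\lambda)$. By the Gaussian tail bound, each digit sum has root-mean-square error at most $2^{-\lambda}$. The total error is at most $(k+1)2^{-\lambda}$.
\end{itemize}
Lemma~\ref{lem:ach} therefore applies with $b_U=\max_{i\in\cC_j}b_i$.

\emph{Achievability with OMA.} Take single clients as units. Give each client of cell $j$ a set of $\lfloor B/n_j\rfloor$ subchannels, on which it uses amplitude at most $\sqrt{n_j}$. This is the previous setting with $k=1$, $p=n_jP_i$ and at least $s/(2n_j)$ uses per entry. Hence Lemma~\ref{lem:ach} applies with $b_U=n_j(1+1/p)=b_i$.

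\emph{Converse with AirComp.} A real Gaussian channel with unit noise and received power $p$ carries at most $\frac12\ln(1+p)$ nats per use. We use two separated families.

The first consists of the cells. The received power in a cell is at most $(\sum_i\sqrt{P_i})^2\le n^2\max_iP_i$. So we may take $b_G=1$, and then $w(G)b_G=w_in_j$ for $i\in G=\cC_j$.

The second consists of the weakest client of each cell. After subtracting the public signals of the other clients, such a client $i$ has its own Gaussian channel, which carries at most $P_i/2$ nats per use. So we may take $b_G=1/P_i$.

The two sums $\sum_Gw(G)^2b_G^2$ add up to at least $\Gamma_{\rm air}^2/2$. We apply Lemma~\ref{lem:conv} to the larger one.

\emph{Converse with OMA.} The individual clients form a separated family. As before, we may take $b_G=1/P_i$. In addition, the received energy in a slot of cell $j$ is at most $B\sum_{i\in\cC_j}P_i$. By concavity of the logarithm, its clients together convey at most $\ell_0/2$ nats per use. So the choice $b_G=n_j$ is valid on average within each cell. The two resulting sums add up to at least $\Gamma_{\rm oma}^2/2$. \hfill$\square$

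\subsubsection{Proof of Theorem \ref{thm:mimo}}\label{app:mimo}

\emph{Achievability.} We apply Lemma~\ref{lem:ach} with cells as units and $b=n_0/M+\sqrt{n_0}$. Divide the lists into blocks $a_i\in[-1,1]^M$. For one block, let client $i$ send
\[
X_i=\frac{\|a_i\|}{\sqrt M}\operatorname{sign}\langle h_i,a_i\rangle .
\]
Then $|X_i|\le1$ and $\E[h_iX_i]=\sqrt{2/(\pi M)}\,a_i$. Thus $\sqrt{\pi M/(2P)}\,Y_j$ is an unbiased estimate of $\sum_{i\in\cC_j}a_i$. The vectors $h_iX_i$ are independent, so each coordinate of the estimate has variance at most $\frac\pi2M(n_0+1/P)\le\pi Mn_0$.

If $s<1/M$, subsample the blocks as before. The variance is at most $2(n_0^2+\pi Mn_0)/(Ms)\le Cb^2/s^2$. If $1/M\le s<4C_1\lambda^2$, repeat each block $\lfloor sM\rfloor$ times. The variance is at most $2\pi n_0/s\le C\lambda^2b^2/s^2$.

If $s\ge4C_1\lambda^2$, we send signed binary digits as in Appendix~\ref{app:wireless} and use only the first antenna. Take $C_1$ to be an integer, and allot $4r$ uses to each digit, where $r=C_1\lambda$. Client $i$ sends its digit divided by $2h_{i,1}$ in the first $r$ of these uses that have $|h_{i,1}|\ge1/2$, and is otherwise silent. Since $\Pr(|h_{i,1}|\ge1/2)>0.6$, all clients find $r$ such uses except with probability $n_0e^{-cr}$. In that case the sum of the outputs, multiplied by $2/(r\sqrt P)$, is the digit sum plus Gaussian noise of variance at most $16/r$. Otherwise there is an additional error of at most $n_0$. Because $\lambda\ge\log_2(2n)$, rounding gives root-mean-square error at most $2^{-\lambda}$ for large $C_1$. So condition (ii) holds.

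\emph{Converse.} The cells form a separated family. Since $\E(\sum_{i\in\cC_j}\|h_i\|)^2\le n_0^2M$, a cell conveys at most $\frac M2\ln(1+Pn_0^2)$ nats per use. Lemma~\ref{lem:conv} with $b_G=1/M$ gives the term $1/(M\sqrt N)$.

The individual clients also form a separated family. Let $\mathbf H$ be the $M\times n_0$ channel matrix of a cell, and let $\nu^{-2}=P\|\mathbf H\|_F^2$. Define $Y^i=X_i+\nu Z^i$ with independent standard Gaussian $Z^i$. The matrix $I-P\nu^2\mathbf H\mathbf H^\top$ is positive semidefinite. Adding Gaussian noise with this covariance to $\sqrt P\sum_ih_iY^i$ reproduces the law of $Y_j$. By Jensen's inequality, $Y^i$ carries at most $\frac12\ln(1+Pn_0M)$ nats per use. Lemma~\ref{lem:conv} with $b_G=1$ gives the term $1/\sqrt{Nn_0}$.

Finally, a single beamformer, normalized to unit length, produces a scalar Gaussian channel with mean received power at most $Pn_0^2M$. The cells then satisfy Lemma~\ref{lem:conv} with $b_G=1$, which gives $\Gamma=1/\sqrt N$. \hfill$\square$

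\subsection{Proof of Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma \ref{lem:instance}}

We first bound the gates independently of $Q$. Fix a point and a unit direction whose $y_t$-component is $e_t$. Primes denote derivatives in this direction. For $r_t=\rho_t^2$ we have $|r_t'|\le C\rho_t\|e_t\|$ and $|r_t''|\le C\|e_t\|^2$.

The set $I=\{t:\sum_{s<t}r_s\le1/2\}$ is an initial segment of the stages, and $\sum_{t\in I}r_t\le3/2$. For $t\notin I$, the gate $G_t$ vanishes near the point. By the Cauchy--Schwarz inequality, $\sum_{t\in I}(r_t+|r_t'|+|r_t''|)\le C$. Hence, for $t\in I$, the factor $\chi(\sum_{s<t}r_s)$ has first and second derivatives bounded by $C$. The product rule now gives
\begin{equation}\label{eq:gates}
\sum_{t=1}^Q\big(|G_t|+|G_t'|+|G_t''|\big)\le C .
\end{equation}

Each $V_{i,t}$ and its first two derivatives are bounded by $C\Lambda_1/\beta$. For the weighted average
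\[
V_t=\sum_iw_iV_{i,t}=\Lambda_1\langle u_t,\sigma(z)\rangle+\omega(z-u_t)\phi(y_t-\theta_t),
\]
the corresponding bound is $C\Lambda_1$. By \eqref{eq:gates}, the same bounds hold, up to a constant, for $\sum_tG_tV_{i,t}$ and $\sum_tG_tV_t$, respectively. The remaining part of \eqref{eq:H} is common to all clients and is a sum of functions of separate blocks. Its gradient is therefore $C(\Lambda_1+\Lambda_2)$-Lipschitz. It is non-positive at the origin and at least $-C\Lambda_2Q$ everywhere. This proves (a) once $\Lambda_1$ and $\Lambda_2$ are fixed.

For (b), take $\Lambda_1=20(1+\sup\phi\cdot\sup\|\nabla\omega\|)$. Let $\partial_t$ denote the derivative in $y_t$ along the unit vector pointing from $\theta_t$ to $y_t$. The term $\frac12\operatorname{dist}(y_t,\mathbb B)^2$ contributes zero to $\partial_tH$ when $y_t\in\mathbb B$. Otherwise, since $\theta_t\in\mathbb B$, it contributes at least $(\|y_t\|-8)^2/(\|y_t\|+8)$.

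Suppose $\|\nabla H\|<1$. If $1\le\|y_t-\theta_t\|\le2$, then $\partial_tH\ge\Lambda_2-C\Lambda_1$. We choose $\Lambda_2$ so that this is at least $1$, which excludes this case. Hence every $\rho_t$ is locally constant and equal to $0$ or $1$.

Suppose that $t$ is the first stage with $\|y_t-\theta_t\|>2$. Near the point, $G_t=1$ and all other gates vanish. Thus
\[
\nabla_zH=\Lambda_1\big(z-D\sigma(z)^\top u_t\big)-\phi(y_t-\theta_t)\nabla\omega(z-u_t),
\]
and so $\|z-D\sigma(z)^\top u_t\|\le1/20$. It follows that $\|z\|<2$. Then $D\sigma(z)=I$, and hence $\omega(z-u_t)=1$.

All contributions to $\partial_tH$ are now non-negative. If $\|y_t-\theta_t\|\le30$, the term $-\phi(y_t-\theta_t)$ contributes at least $1$. Otherwise $\|y_t\|>22$, and the distance term contributes more than $1$. Both cases contradict $\|\nabla H\|<1$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:list}}

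Let $\mathcal D$ be any distribution on the given finite set of inputs. We construct a protocol with the stated resources that succeeds with probability at least $0.24$ under $\mathcal D$. This suffices. Indeed, by shared randomness, the vectors of success probabilities of such protocols form a bounded convex set in a finite-dimensional space. The minimax theorem, applied to its closure, then gives one protocol with success probability at least $1/5$ on every input.

\emph{Step 1: A random training instance.} Put
\[
Q=\Big\lfloor\frac{\kappa\beta}{4C_0^2}\Big\rfloor\ge1,\qquad k=\lceil\log_2(100Qq)\rceil=o(m),\qquad \nu=\frac{L\beta}{2C_0\epsilon}.
\]
For large $m$ we have $m+Qk\le2m$, and we pad with unused coordinates. Draw the stage inputs from $\mathcal D$ and the points $\theta_t$ uniformly from $\mathbb B$, all independently. Let $F_i(x)=(2\epsilon/\nu)H_i(\nu x)$.

By Lemma~\ref{lem:instance}(a), each $\nabla F_i$ is $L$-Lipschitz, the dissimilarity is at most $2\epsilon C_0/\beta\le\delta$, and the initial gap is at most $4C_0^2\epsilon^2Q/(L\beta)\le\Delta$. So Assumptions~\ref{as:gap}--\ref{as:het} hold. We describe a point $x$ by the blocks $(z,y_1,\dots,y_Q)$ of $\nu x$. By Lemma~\ref{lem:instance}(b), a successful output has $\|y_t-\theta_t\|<1$ for every $t$. We count the output as a final query by a client in $\cA$.

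\emph{Step 2: The stages are solved in order.} A query \emph{opens} stage $t$ if $\|y_s-\theta_s\|\le3$ for all $s<t$. It \emph{unlocks} stage $t$ if it opens that stage, is made by a client in $\cA'$, and has $\|z-u_t\|\le1/10$. Two facts follow from the definitions:
\begin{enumerate}
\item[(F1)] $G_t$ vanishes near every query that does not open stage $t$.
\item[(F2)] For $i\in\cA'$, $G_tV_{i,t}$ vanishes near every query of client $i$ that does not unlock stage $t$.
\end{enumerate}

Fix $t$. Modify the losses by replacing $\rho_t$ with $1$, deleting $\psi(y_t-\theta_t)$, and deleting $V_{i,t}$ for $i\in\cA'$. The modified losses do not involve $\theta_t$. In a run on these losses, the probability that some query has $\|y_t-\theta_t\|\le3$ is therefore at most $q(3/8)^k\le1/(100Q)$.

Couple this run with the true one, using the same coins and the same channel outputs as long as the channel inputs agree. By (F2), the oracle answers agree at every query that neither unlocks stage $t$ nor has $\|y_t-\theta_t\|\le3$. So the two runs make the same queries up to and including the first query of either kind. By a union bound over $t$, the following holds in the true run with probability at least $0.99$:
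\begin{quote}
for every $t$, each query with $\|y_t-\theta_t\|\le3$ is strictly preceded by a query that unlocks stage $t$.
\end{quote}

Let $D_t$ be the number of slots between the first opening and the first unlocking of stage $t$, with $D_t=\infty$ if the stage is never unlocked. If the above event holds and training succeeds, then every stage is unlocked, and stage $t$ is unlocked before stage $t+1$ is opened. The sum of the $D_t$ is then at most the length of the run.

By Markov's inequality, the run exceeds $6S$ slots with probability at most $1/6$. Hence $\sum_tD_t\le6S$ with probability at least $2/3-1/6-0.01=0.49$. For an independent uniform stage $t$, we conclude that
\begin{equation}\label{eq:short}
\Pr(D_t\le12S/Q)\ge0.24 .
\end{equation}

\emph{Step 3: Extracting one stage.} Now let the clients in $\cA$ hold a real input drawn from $\mathcal D$. Using shared randomness, draw a uniform stage $t$, all the points $\theta_s$, and the inputs of all stages $s\ne t$. The real input serves as the input of stage $t$.

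By (F1), no oracle answer before the first opening of stage $t$ depends on the real input. Every node can therefore simulate the whole system up to that moment, drawing the channel states and outputs from shared randomness. This uses no slots.

From that moment the nodes continue the training protocol on the real network. They run it for $\lfloor12S/Q\rfloor$ slots and the computation that follows the last of these slots, or until it stops. They do so as follows:
\begin{itemize}
\item A client in $\cA$ answers its own queries with the true $F_i$. It can do so because $F_i$ involves the real input only through that client's own vector.
\item A client in $\cA'$ uses $F_i$ with the term $G_tV_{i,t}$ deleted. This function is determined by the shared randomness.
\item The nodes in the cells of $\cA'$ discard their local channel outputs and draw substitutes from the kernels $W_j$, using shared randomness.
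\end{itemize}
The channel is memoryless, and the local outputs of different cells and the output at the cloud are conditionally independent. Together with (F2), this shows that the execution has the same joint law with the instance as the true run, up to and including the first query that unlocks stage $t$.

Everything that happens on the side of $\cA'$ is a function of shared randomness and of information available to the cloud. The cloud can thus recompute all queries made by $\cA'$. It lists $\beta z$ for each of them. If $D_t\le12S/Q$, one of these vectors is within $\beta/10$ of $\beta u_t=\sum_{i\in\cA}w_ia_i$. By \eqref{eq:short}, this has probability at least $0.24$. Finally, $12S/Q\le96C_0^2S/(\kappa\beta)$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:ach}}

We use Kashin's representation theorem \cite{kashin}. It states that there is an absolute constant $K$ such that, for every $m$, some matrix $O\in\R^{m\times2m}$ with orthonormal rows allows every $a\in\R^m$ to be written as $a=Oa'$ with $\|a'\|_\infty\le K\|a\|/\sqrt m$.

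Each client represents its input in this way and uses the list $\sqrt m\,a_i'/K\in[-1,1]^{2m}$. The cloud combines the estimates of the units with weights $w_U$. Errors of type (i) are independent and centered, and $\sum_Uw_U|U|=1$. So each entry has root-mean-square error at most
\[
C\lambda\Gamma/s+C2^{-\lambda},\qquad\text{where }\Gamma^2=\sum_Uw_U^2b_U^2 .
\]
After multiplication by $KO/\sqrt m$, the root-mean-square Euclidean error is at most $\sqrt2K$ times this quantity. It is at most $\alpha$ for $\lambda=\lceil\log_2(Cn/\alpha)\rceil$ and $s=C\lambda\Gamma/\alpha$. Hence $\tau(\alpha)\le2s$. \hfill$\square$

\subsubsection{Proof of Lemma \ref{lem:conv}}

Consider an averaging scheme of accuracy $\alpha$ and latency per parameter $s$. Give all clients of group $G$ the same vector $\xi_G/\sqrt m$, where the $\xi_G$ are independent and uniform on $\{\pm1\}^m$. Give all other clients the zero vector, so that their channel inputs are public. Let $\mathcal T$ consist of all public information, all the signals $Y^G$, and the fresh randomness used to generate the outputs.

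The channel inputs and control bits of group $G$ are functions of $\xi_G$ and of the past of $\mathcal T$. The likelihood of each prefix of $\mathcal T$ therefore factorizes over the groups, and the $\xi_G$ remain independent given that prefix. By the chain rule, $I(\xi_G;\mathcal T)$ is the sum of the conditional informations carried by the signals $Y^G$ and by the group's control bits. The decision to use another slot is determined by the past. Hence
\[
I(\xi_G;\mathcal T)\le\frac{sm\,\ell_0}{2b_G}+o(m),
\]
either for each group or on average within each class.

A sign with mean $u$ has relative entropy at least $u^2/2$ from a uniform sign. Since the coordinates of $\xi_G$ are independent, $\E\|\E[\xi_G\mid\mathcal T]\|^2\le2I(\xi_G;\mathcal T)$. The output is a function of $\mathcal T$, and the posterior variances add by conditional independence. For every $b>0$ this gives
\[
\alpha^2\ge\sum_{G:\,b_G\ge b}w(G)^2\Big(1-\frac{2I(\xi_G;\mathcal T)}m\Big)\ge\Big(1-\frac{s\ell_0}b-o(1)\Big)\Sigma(b),
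\qquad \Sigma(b)=\sum_{G:\,b_G\ge b}w(G)^2 .
\]
Whenever $\Sigma(b)>0$, it follows that $\tau(\frac12\sqrt{\Sigma(b)})\ge b/(2\ell_0)$. In that case $w_{\min}^2\le\Sigma(b)\le1$, so $b\sqrt{\Sigma(b)}\le4\ell_0\Psi(2/w_{\min})$.

Order the groups so that $b_1\ge b_2\ge\cdots$, and let $\Sigma_r=\sum_{r'\le r}w(G_{r'})^2\le\Sigma(b_r)$. Then
\[
\sum_rw(G_r)^2b_r^2\le\big(4\ell_0\Psi(2/w_{\min})\big)^2\sum_r\frac{w(G_r)^2}{\Sigma_r}
\le\big(4\ell_0\Psi(2/w_{\min})\big)^2\Big(1+2\ln\frac1{w_{\min}}\Big),
\]
where the last step compares the sum with $\int du/u$. \hfill$\square$

\end{document}
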